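# Client Placement Decides Which Features Decentralized Training Learns: An Exact Selection Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized training is usually analyzed as an approximation of centralized training, in which the communication graph and the placement of clients affect only a transient. We show that in the feature learning regime they decide the outcome, and we determine exactly how. For diagonal linear networks, and for squared-ReLU convolutional networks with orthogonal patches, we derive the vanishing-initialization limit of decentralized gradient flow on every connected graph, for every training set and every smooth nonnegative convex loss. Each feature grows at the principal eigenvalue of a Schrödinger operator on the graph, whose potential comes from an explicit convex program. The resulting selection of features survives consensus and interpolation. As a consequence, placement alone can change sample complexity exponentially. On the same ring, one placement learns each signal from $O(\log d)$ samples. Another needs $d^{\Omega(1)}$ samples at every communication rate, and so does centralized training. For label-consistent data we also prove the law with constant step sizes and periodic local updates, which gives a sharp threshold between signal learning and noise memorization on every graph.

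## 1 Introduction

In decentralized learning, clients alternate gradient steps on their own data with averaging over a communication graph. Convergence theory confines the influence of the graph to lower-order terms (Lian et al., 2017; Koloskova et al., 2020). Experiments indicate a more lasting influence. Kong et al. (2021) observe a generalization gap between decentralized and centralized networks, and trace it to the initial phase of training.

Anonymous (2026) recently brought feature learning theory to this problem. For a two-layer ReLU CNN, that paper shows that early generalization bounds depend on the *placement* of heterogeneous clients on the graph, which the spectrum does not capture. The effect it identifies is transient: its placement statistic has a placement-independent limit, and its risk bounds at a fitted iterate do not involve placement. This leaves the main question open:

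*Once all clients agree on a model that fits the data, can that model still depend on the graph and the placement? If so, by what rule, and by how much?*

We answer this question for networks whose features grow multiplicatively from a small initialization. Features then compete, and those that become large first remove the gradients that the others need. In centralized training, a feature grows at the *average* over clients of its correlation with the residual. On a graph, the average is replaced by a *principal eigenvalue*, which rewards features that are useful to a connected group of clients. Our contributions are as follows.

1. **An exact selection law.** We determine the growth of every weight at every client, from initialization to interpolation, with no assumption on the design matrix or the spectral gap (Theorem 4.2). The centralized $\ell_1$ bias becomes a weighted $\ell_1$ bias that discounts heterogeneous features (Corollary 4.3). If the selected features separate the data, no later communication schedule changes the selection for an exponentially long time (Theorem 4.4).

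2. **An exponential placement effect.** We give a task on which a ring with clustered clients has zero test error with $O(\log d)$ samples per signal. The same ring with interleaved clients has constant error even with polynomially many samples per signal. So do centralized and local training (Theorem 4.5).

3. **A sharp threshold for CNNs.** For decentralized gradient descent with logistic loss, constant step size and periodic local updates, we find the exact boundary between signal learning and noise memorization in a two-patch model (Theorems 4.6 and 4.7). It shows that the benefit of adding identical clients is bounded on one- and two-dimensional tori, and linear in higher dimensions for small constant steps (Corollary 4.8).

## 2 Related Work

**Topology and generalization.** Vogels et al. (2022) explain why the spectral gap predicts training poorly, and Le Bars et al. (2024) bound generalization through stability. Palmieri et al. (2026) study how placement affects the consensus trajectory. V. Xu et al. (2026) give conditions under which decentralized learning beats local training and the best shared model by keeping the models personalized. Our separation occurs at consensus. Wu & Sun (2024) show that decentralized gradient descent on an overparameterized sparse regression model attains the centralized statistical rate when connectivity is good enough. We describe the dynamics at any connectivity, including where they depart from centralized training.

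**Feature learning with several clients.** Signal–noise models for two-layer CNNs were developed by Cao et al. (2022) and Kou et al. (2023). Huang et al. (2024) extended them to federated learning and Anonymous (2026) to graphs. We take the placement question, the client-type model and the periodic schedule from the latter paper. Its ReLU coefficients grow additively, so our results for squared ReLU concern a different regime. Collins et al. (2022) and Bao et al. (2024) show that local steps can improve the features learned with a server.

**Small initialization.** Woodworth et al. (2020) establish the $\ell_1$ bias of centralized diagonal networks. Their saddle-to-saddle trajectory is described by Berthier (2023), Pesme & Flammarion (2023) and Zhao et al. (2026), and is related to inverse scale space flows (Burger et al., 2013). With one client and square loss, our limit process is that of Pesme & Flammarion, and we use the entropic potential familiar from this literature. Y. Xu et al. (2024) show that heterogeneity *over time* suppresses features that vary between environments. We find that heterogeneity *over a graph* favors them.

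**Borrowed tools.** The penalized energy of decentralized gradient descent appears in Yuan et al. (2016). Principal eigenvalues govern growth in spatial ecology (Cantrell & Cosner, 1989) and in the parabolic Anderson model (Gärtner & Molchanov, 1990). We use discrete forms of Picone's inequality and of the hidden convexity of Dirichlet energies (see Brasco & Franzina, 2014), and the Birman–Schwinger principle. The dimension dichotomy in Corollary 4.8 reflects the classical one for bound states (Simon, 1976).

## 3 Preliminaries

**Notation.** We write $\bar v$ for the mean of the entries of $\mathbf v$, $\mathbf 1_S$ for the indicator vector of $S$, and $\odot$ for the entrywise product. Vector inequalities are entrywise. The initialization scale is $\epsilon$, and $N=\log(1/\epsilon)$. Unless stated otherwise, limits are taken as $\epsilon\to0$ with the data and graph fixed. Constants $C$ may depend on these, but not on $\epsilon$ or time.

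**Data and Model.** Each of $K$ clients holds $\bar n$ samples. Put $n=K\bar n$, and let $k(i)$ be the owner of sample $i$. Client $k$ has one weight $u_{jk}$ for each *feature* $j\in[J]$. For a design matrix $\mathbf A\in\mathbb R^{n\times J}$, the scores and local losses are

$$z_i(u)=\frac12\sum_{j}A_{ij}u_{j,k(i)}^2,\qquad \mathcal L_k=\frac1{\bar n}\sum_{i:\,k(i)=k}\ell_i(z_i).$$

Two architectures have exactly this form.

* A *diagonal linear network* computes $f(\mathbf x)=\frac12\sum_a(u_{a,+}^2-u_{a,-}^2)x_a$. For classification, $z_i=y_if(\mathbf x_i)$ and the columns of $\mathbf A$ are $\pm(y_ix_{ia})_i$. For regression, the label is placed in $\ell_i$ instead.
* A *squared-ReLU CNN* computes $f=F_{+1}-F_{-1}$, where $F_\iota(\mathbf x)=\frac12\sum_{q=1}^m\sum_l\langle\mathbf w_{\iota,q},\mathbf x^{(l)}\rangle_+^2$ and the $\mathbf x^{(l)}$ are patches. Suppose that every training patch is a multiple of a vector in one orthonormal basis. Each coordinate $\langle\mathbf w_{\iota,q},\mathbf o\rangle$ in that basis is then a feature. If its initial sign is $\varsigma$, take $u=\varsigma\langle\mathbf w_{\iota,q},\mathbf o\rangle$ and $A_{ij}=\iota y_i\sum_l(\varsigma\langle\mathbf x_i^{(l)},\mathbf o\rangle)_+^2$. The dynamics below preserve $u>0$, so this representation holds throughout training.

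**Communication and Updates.** Decentralized gradient descent (DGD) with a symmetric stochastic matrix $\mathbf M$ updates the local parameters by

$$\mathbf W_k^{(t+1)}=\sum_lM_{kl}\mathbf W_l^{(t)}-\eta\nabla\mathcal L_k(\mathbf W_k^{(t)}).$$

With $\mathbf L=(\mathbf I-\mathbf M)/\eta$, this is the Euler scheme for *decentralized gradient flow*,

$$\dot{\mathbf W}_k=-\sum_lL_{kl}\mathbf W_l-\nabla\mathcal L_k(\mathbf W_k).$$

The edge weights of $\mathbf L$ measure communication relative to learning. Centralized training is the case of one client holding all the data. Local training is the case of one client holding only its own data.

**Assumption 3.1.** *The matrix $\mathbf L$ is the Laplacian of a connected undirected graph with positive edge weights. Each $\ell_i$ is nonnegative and convex, with a $B$-Lipschitz derivative. The initialization is shared: $u_{jk}(0)=\epsilon g_j$, with fixed $g_j>0$.*

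A *classification loss* is a common loss $\ell_i=\ell$ that is also nonincreasing, with $\inf\ell=0$, $\ell'(0)=-1/2$ and $|\ell'(z)|\le\min\{1,e^{-z}\}$. Examples are the logistic loss and the smoothed hinge with $\ell'(z)=-\min\{1,(1-z)_+/2\}$. The test error $\mathcal R_k$ is $\mathbb P\{yf(\mathbf x)\le0\}$ for client $k$'s model on its own distribution.

## 4 Main Results

Sections 4.1–4.3 concern the flow. Section 4.4 concerns DGD.

### 4.1 Growth rates and the limit process

Let $r_i=-\ell_i'(z_i)$ be the residuals and $\mathbf u_j=(u_{jk})_{k\in[K]}$. Define the *potential* of feature $j$ by

$$[\mathbf v_j(\mathbf r)]_k=\frac1{\bar n}\sum_{i:\,k(i)=k}A_{ij}r_i .$$

The flow reads

$$\dot{\mathbf u}_j=\big(\operatorname{diag}\mathbf v_j(\mathbf r)-\mathbf L\big)\mathbf u_j. \tag{1}$$

It is the gradient flow of

$$\Phi(u)=\sum_k\mathcal L_k+\frac12\sum_j\mathbf u_j^\top\mathbf L\mathbf u_j .$$

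The growth rate associated with a potential $\mathbf v$ is

$$\Lambda(\mathbf v)=\lambda_{\max}(\operatorname{diag}\mathbf v-\mathbf L).$$

By the Rayleigh formula, $\Lambda$ is convex and 1-Lipschitz in $\|\cdot\|_\infty$, and

$$\bar v\le\Lambda(\mathbf v)\le\max_kv_k. \tag{2}$$

Equality holds on the left exactly when $\mathbf 1$ is a top eigenvector, that is, when $\mathbf v$ is constant.

For a set $I$ of features, define

$$\mathbf r^I=\arg\max\big\{D(\mathbf r):\ \operatorname{diag}\mathbf v_j(\mathbf r)\preceq\mathbf L\ \text{ for all } j\in I\big\},\qquad D(\mathbf r)=-\frac1{\bar n}\sum_i\ell_i^*(-r_i), \tag{3}$$

where $\ell_i^*$ is the convex conjugate. The constraints say that no feature in $I$ has a positive growth rate. The maximizer exists and is unique, because $D$ is upper semicontinuous, strongly concave, and finite at the feasible point $\mathbf 0$. For square loss, $\mathbf r^I$ is the Euclidean projection of the label vector onto the feasible set.

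**Definition 4.1 (Selection process).** Start from $\tau_0=0$ and $\mathbf s(0)=\mathbf 0\in\mathbb R^J$. At stage $p$, let $I_p=\{j:s_j(\tau_p)=1\}$ be the *active set*, and evolve

$$\dot s_j=\Lambda\big(\mathbf v_j(\mathbf r^{I_p})\big),\qquad j\in[J].$$

The stage ends at the first time $\tau_{p+1}$ at which a coordinate with positive rate reaches 1. If no rate is positive, the stage is final and $\tau_{p+1}=\infty$. We write $\tau_*$ for the start of the final stage, $I_*$ for its active set, and $\mathbf s^*=\mathbf s(\tau_*)$.

### 4.2 The selection law

Define the exponents $s^\epsilon_{jk}(t)$ by $u_{jk}(t)=\epsilon^{1-s^\epsilon_{jk}(t)}$. A feature whose exponent is bounded away from 1 from below contributes nothing to the model in the limit.

**Theorem 4.2 (Selection law).** *Under Assumption 3.1, for every design matrix $\mathbf A$, the selection process has finitely many stages, and the following hold.*

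1. *For all $j$ and $k$, $s^\epsilon_{jk}(\tau N)\to s_j(\tau)$ locally uniformly in $\tau\ge0$.*
2. *For $\tau\in(\tau_p,\tau_{p+1})$, $\mathbf r(\tau N)\to\mathbf r^{I_p}$ and $\Phi(u(\tau N))\to D(\mathbf r^{I_p})$.*
3. *If one model can fit the pooled data to arbitrarily small loss, then $\mathbf r^{I_*}=\mathbf 0$. For every $\tau>\tau_*$, the training losses and the differences between clients' weights then tend to zero, uniformly over $t\ge\tau N$.*

The proof is in Appendix A.2. It needs no general-position condition, and it allows the restricted loss minimizers to lie at infinity. Its main step is to identify the residual through the dual program (3), without proving convergence of the weights.

**Corollary 4.3 (Heterogeneous features are discounted).** *In the setting of part 3, set*

$$\omega_j=1-\int_0^{\tau_*}\big[\Lambda(\mathbf v_j)-\bar v_j\big]\,d\tau,$$

*where the potentials are evaluated along the selection process. Every $\mathbf b\ge0$ supported on $I_*$ minimizes $\sum_j\omega_jb_j'$ over $\{\mathbf b'\ge0:\mathbf{Ab}'=\mathbf{Ab}\}$. Moreover $\omega_j\le1$, with equality exactly when the potential of $j$ is the same at all clients in every stage.*

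At time $\tau N$ with $\tau>\tau_*$, each client's coefficients $u_{jk}^2/2$ are supported on $I_*$ up to $o(1)$. In centralized training all $\omega_j$ equal 1, which is the usual $\ell_1$ bias.

**Theorem 4.4 (The selection persists).** *Let $\ell$ be a classification loss, and suppose that $\mathbf{Ab}\ge\mathbf 1$ for some $\mathbf b\ge0$ supported on $I_*$. Fix $\tau>\tau_*$. After time $\tau N$, replace $\mathbf L$ by any piecewise continuous family of graph Laplacians. Then, uniformly over these families and over $T\ge\tau N$,*

$$|s^\epsilon_{jk}(T)-s_j^*|\le o(1)+\frac{C\log\log T}{N}.$$

*If $\ell$ vanishes on a half-line, the last term can be omitted.*

Thus communication during the first $O(\log(1/\epsilon))$ units of time decides which features are learned. This gives one mechanism for the critical initial phase observed by Kong et al. (2021).

We say that a statement holds **persistently** if, for some $\kappa>0$ and all small $\epsilon$, it holds uniformly over

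$$N^2\le t\le\exp(\epsilon^{-\kappa}).$$

### 4.3 An exponential effect of placement

There are $P$ signal types with $\chi$ clients each, so $K=P\chi$. Every client has one training sample. A sample of type $c$ has a uniform label $y\in\{\pm1\}$ and input

$$\mathbf x=(\theta y\,\mathbf e_c,\ \boldsymbol\xi)\in\mathbb R^P\times\mathbb R^d,\qquad\theta=1/16,$$

where $\boldsymbol\xi$ is uniform on $\{\pm1\}^d$ and independent of $y$. The clients train a diagonal linear network with a classification loss on a ring with edge weight $\gamma$.

We compare two placements of the same clients and data. In the *clustered* placement, each type occupies $\chi$ consecutive nodes. In the *interleaved* placement, node $k$ has type $k\bmod P$.

**Theorem 4.5 (Exponential placement gap).** *There is a universal constant $C_0$ with the following property. Suppose that $d\ge C_0$, $\chi\ge C_0\log d$ and $\chi^5\le K\le d^{1/4}$. With probability at least $1-1/d$ over the data, each of the following holds persistently.*

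1. *With the clustered placement and a suitable $\gamma=\Theta(\log^2d)$, $\mathcal R_k=0$ for every client.*
2. *With the interleaved placement and any fixed $\gamma>0$, $\frac1K\sum_k\mathcal R_k\ge1/5$.*
3. *With centralized training, and with local training, $\frac1K\sum_k\mathcal R_k\ge1/5$.*

*All these runs have vanishing training loss, and the ring runs have vanishing disagreement. For the smoothed hinge, the conclusions hold for all $t\ge N^2$.*

The proof is in Appendix B. When $K$ is of order $d^{1/4}$, the clustered ring needs $O(\log d)$ samples per type, while the alternatives still fail with order $d^{1/20}$. The two placements share the graph, its spectrum, the pooled data and the type counts, so none of these determines generalization.

The mechanism is that a block of same-type clients supports a localized eigenvector, whose growth rate does not decrease as other clients join. Global averaging dilutes the same signal by the factor $\chi/K$.

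### 4.4 Constant step sizes, local updates, and a sharp threshold

Call $\mathbf A$ *label-consistent* if each column is entrywise nonnegative or entrywise nonpositive, and each row has a positive entry. We consider DGD with logistic loss that communicates every $h\ge1$ iterations and uses $\mathbf I$ in place of $\mathbf M$ otherwise. We keep the shared initialization and assume that

$$\mathbf M\text{ is connected},\qquad M_{kk}\ge\tfrac12,\qquad\eta\max_{i,j}|A_{ij}|\le\tfrac14. \tag{4}$$

This step size does not depend on the spectral gap. With $\operatorname{spr}$ denoting the spectral radius, define

$$\Lambda_{\eta,h}(\mathbf v)=\frac1{\eta h}\log\operatorname{spr}\Big[(\mathbf M+\eta\operatorname{diag}\mathbf v)(\mathbf I+\eta\operatorname{diag}\mathbf v)^{h-1}\Big].$$

Say that $I$ *covers* sample $i$ if $A_{ij}>0$ for some $j\in I$. The *discrete selection process* is Definition 4.1 with $\Lambda_{\eta,h}$ in place of $\Lambda$, and with $r_i^I=0$ for covered samples and $r_i^I=1/2$ otherwise.

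**Theorem 4.6 (Selection law for DGD).** *Let $\mathbf A$ be label-consistent and assume (4).*

1. *The discrete selection process has finitely many stages, and $s^\epsilon_{jk}(\lfloor\tau N/\eta\rfloor)\to s_j(\tau)$ locally uniformly.*
2. *For $\tau>\tau_*$ and $T\ge\tau N/\eta$, we have $|s^\epsilon_{jk}(T)-s_j^*|\le o(1)+C\log\log T/N$. This remains true if, after iteration $\tau N/\eta$, the mixing matrices are arbitrary doubly stochastic matrices with diagonal at least $1/2$.*
3. *Under the original schedule, for small $\epsilon$ and all $T\ge N^2$, every client's model has margin at least $\frac18\log T$ on every training sample in the network, and the disagreement is $o(1)$.*

We apply this theorem to the two-patch data of Anonymous (2026), with the nearly orthogonal training noise idealized as exactly orthogonal. The type signals $\boldsymbol\mu_c\in\mathbb R^d$ are orthogonal and have norm $\mu$. A client of type $c$ holds $\bar n$ samples $(y_i\boldsymbol\mu_c,\boldsymbol\xi_i)$, half with each label. The training noise vectors have norm $\nu$ and are orthogonal to each other and to the signals.

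Test labels are uniform. Test noise is independent $\mathcal N(\mathbf 0,(\nu^2/d)\boldsymbol\Pi)$, where $\boldsymbol\Pi$ projects onto the orthogonal complement of the signals.

The filters of the squared-ReLU CNN are initialized as $\epsilon$ times standard Gaussian vectors. We work on the event that each training patch has a positive inner product with some filter in the branch of its label. This event has probability at least $1-2n2^{-m}$.

Put $a_\mu=\mu^2/4$ and $a_\xi=\nu^2/(2\bar n)$. The time that client $k$ needs to memorize its noise is $\sigma_k=1/\Lambda_{\eta,h}(a_\xi\mathbf e_k)$. For the set $S$ of clients of one type, define

$$\Gamma(S)=\int_0^\infty\Lambda_{\eta,h}\big(a_\mu\mathbf 1_{\{k\in S:\ \sigma_k>\tau\}}\big)\,d\tau .$$

**Theorem 4.7 (Sharp threshold).** *Assume (4). For each type, the following hold persistently.*

* *If $\Gamma(S)>1$, every client's model has test error at most $m\exp(-d/(234mn))$ on that type.*
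* *If $\Gamma(S)<1$, every client's model has test error at least $1/4-o(1)$ on that type.*

On symmetric graphs, the threshold takes the form of an effective number of collaborators.

**Corollary 4.8.** *Let $\mathbf M$ be vertex-transitive and $h=1$. Put $\rho=\lambda_{\max}(\mathbf M+\eta a_\xi\mathbf e_1\mathbf e_1^\top)$, $\mathbf G=(\rho\mathbf I-\mathbf M)^{-1}$, and*

$$\chi_{\rm eff}(S)=\lambda_{\max}(\mathbf G_{SS})/G_{11}\in[1,|S|].$$

*Then $\Gamma(S)-1$ has the sign of $\bar n\,\chi_{\rm eff}(S)\,\mu^2-2\nu^2$. As $K\to\infty$ with $\eta a_\xi$ fixed, the following hold.*

1. *On the lazy ring, fix $|S|=\chi$. Equally spaced clients have $\chi_{\rm eff}\to1$. Consecutive clients have $\liminf\chi_{\rm eff}\ge\chi(1-2\eta a_\xi\chi)$.*
2. *For lazy simple random walk on a torus of fixed dimension with equal side lengths, let $S=[K]$. In dimensions one and two, $\chi_{\rm eff}$ stays bounded. In dimensions three and higher, $\chi_{\rm eff}\ge K/2$ whenever $\eta a_\xi$ is below a constant that depends only on the dimension.*

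Placement can therefore move a type from the local threshold, $\chi_{\rm eff}=1$, to nearly full use of its $\chi$ clients. A three-dimensional torus keeps a linear gain although its spectral gap tends to zero. The proofs are in Appendix C.

## 5 Conclusion

From small initialization, decentralized training selects features by principal eigenvalues where centralized training uses averages. We proved this rule for the whole path to interpolation and showed that its consequences outlast consensus. They include an exponential dependence of sample complexity on placement and a sharp generalization threshold on every graph.

Three restrictions remain. The limit $\epsilon\to0$ is taken with the data and graph fixed, and we do not quantify how small $\epsilon$ must be as they grow. The law for arbitrary designs concerns the flow, while constant steps are covered for label-consistent designs. Finally, the CNN results require squared ReLU and orthogonal training patches.

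## References

Anonymous. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.

Y. Bao, M. Crawshaw, and M. Liu. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. *ICML*, 2024.

R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.

L. Brasco and G. Franzina. Convexity properties of Dirichlet integrals and Picone-type inequalities. *Kodai Math. J.*, 2014.

M. Burger, M. Möller, M. Benning, and S. Osher. An adaptive inverse scale space method for compressed sensing. *Math. Comp.*, 2013.

R. S. Cantrell and C. Cosner. Diffusive logistic equations with indefinite weights: Population models in disrupted environments. *Proc. Roy. Soc. Edinburgh A*, 1989.

Y. Cao, Z. Chen, M. Belkin, and Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

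L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. FedAvg with fine tuning: Local updates lead to representation learning. *NeurIPS*, 2022.

J. Gärtner and S. Molchanov. Parabolic problems for the Anderson model I. *Comm. Math. Phys.*, 1990.

W. Huang, Y. Shi, Z. Cai, and T. Suzuki. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

L. Kong, T. Lin, A. Koloskova, M. Jaggi, and S. Stich. Consensus control for decentralized deep learning. *ICML*, 2021.

Y. Kou, Z. Chen, Y. Chen, and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*, 2023.

B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

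X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.

L. Palmieri, L. Valerio, C. Boldrini, A. Passarella, M. Conti, and J. Kertész. How network topology and data heterogeneity shape decentralized learning: A spectral analysis. arXiv:2611.26104, 2026.

S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.

B. Simon. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics*, 1976.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. *NeurIPS*, 2022.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

T. Wu and Y. Sun. Implicit regularization of decentralized gradient descent for sparse regression. *NeurIPS*, 2024.

V. Xu, L. Wang, C. Leng, and F. He. Data-topology compatibility enables personalization in decentralized learning. arXiv:2610.15126, 2026.

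Y. Xu, Y. Gu, and C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. *NeurIPS*, 2024.

K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optim.*, 2016.

J. Zhao, J. Wang, J. Yang, Z. Bai, and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.

## A Proofs for Decentralized Gradient Flow

### A.1 Three lemmas

Along the flow, $\Phi$ is nonincreasing, and Cauchy–Schwarz gives

$$\|u(t')-u(t)\|_2^2\le(t'-t)\big[\Phi(u(t))-\Phi(u(t'))\big],\qquad t\le t'. \tag{5}$$

In particular, the flow exists for all time. Since $r_i^2\le2B\ell_i(z_i)\le2B\bar n\Phi$, the residuals and potentials are bounded uniformly in $t$ and $\epsilon\le1$.

**Lemma A.1 (Comparison).** *Let $\dot{\mathbf u}=(\operatorname{diag}\mathbf v(t)-\mathbf L)\mathbf u$, with $0<m_-\le u_k(t_0)\le m_+$ for all $k$. Fix a potential $\mathbf v^0$ and put $E=\int_{t_0}^t\|\mathbf v-\mathbf v^0\|_\infty$. Then $\mathbf u(t)$ is entrywise within a factor $e^{E}$ of $e^{(t-t_0)(\operatorname{diag}\mathbf v^0-\mathbf L)}\mathbf u(t_0)$, and*

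$$C^{-1}m_-e^{-E}\le e^{-(t-t_0)\Lambda(\mathbf v^0)}u_k(t)\le Cm_+e^{E}.$$

*For $\mathbf v^0=\mathbf 0$, the last display holds with $C=1$, also for time-varying Laplacians.*

*Proof.* The off-diagonal coefficients are nonnegative, so the equation preserves entrywise order and positivity. Multiplying the solution for $\mathbf v^0$ by $e^{E}$ or $e^{-E}$ gives a supersolution or a subsolution. This proves the first claim.

By Perron–Frobenius, $\operatorname{diag}\mathbf v^0-\mathbf L$ has a positive top eigenvector. Bounding $\mathbf u(t_0)$ above and below by multiples of it proves the display. For $\mathbf v^0=\mathbf 0$, use $\mathbf 1$, which every Laplacian annihilates. □

Let $\Phi_I$ be the infimum of $\Phi$ over all $u\ge0$ supported on $I$, meaning that $\mathbf u_j=\mathbf 0$ for $j\notin I$.

**Lemma A.2 (Duality).** *We have $\Phi_I=D(\mathbf r^I)$. Moreover, for every $u$,*

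$$\frac{\|\mathbf r(u)-\mathbf r^I\|_2^2}{2B\bar n}\le\Phi(u)-\Phi_I+C\sum_{j\notin I}\|\mathbf u_j\|_2^2. \tag{6}$$

*Proof.* For every $\mathbf r$, we have $\frac1{\bar n}\sum_ir_iz_i=\frac12\sum_j\mathbf u_j^\top\operatorname{diag}\mathbf v_j(\mathbf r)\,\mathbf u_j$. Hence

$$\Phi(u)-D(\mathbf r)=\frac1{\bar n}\sum_i\big[\ell_i(z_i)+\ell_i^*(-r_i)+r_iz_i\big]+\frac12\sum_j\mathbf u_j^\top\big(\mathbf L-\operatorname{diag}\mathbf v_j(\mathbf r)\big)\mathbf u_j. \tag{7}$$

Each bracket vanishes at $r_i=r_i(u)$. In general it is at least $(r_i-r_i(u))^2/(2B)$. To see this, evaluate the supremum defining $\ell_i^*(-r_i)$ at $z_i+(r_i(u)-r_i)/B$ and use smoothness.

Take $\mathbf r=\mathbf r^I$. The terms with $j\in I$ in the last sum are nonnegative. This proves (6) with $D(\mathbf r^I)$ in place of $\Phi_I$, and shows that $\Phi_I\ge D(\mathbf r^I)$.

For the reverse inequality, let $u^\delta$ minimize $\Phi+\frac\delta2\|u\|_2^2$ over $u\ge0$ supported on $I$, and put $\mathbf r^\delta=\mathbf r(u^\delta)$. Fix $j\in I$ and $\boldsymbol\phi\in\mathbb R^K$, and replace $\mathbf u_j=\mathbf u_j^\delta$ by $\tilde{\mathbf u}=\sqrt{\mathbf u_j^2+\lambda\boldsymbol\phi^2}$, taken entrywise. The reverse triangle inequality in $\mathbb R^2$, applied on each edge, gives

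$$\tilde{\mathbf u}^\top\mathbf L\tilde{\mathbf u}\le\mathbf u_j^\top\mathbf L\mathbf u_j+\lambda\boldsymbol\phi^\top\mathbf L\boldsymbol\phi .$$

The loss changes by $-\frac\lambda2\boldsymbol\phi^\top\operatorname{diag}\mathbf v_j(\mathbf r^\delta)\boldsymbol\phi+o(\lambda)$. Minimality as $\lambda\downarrow0$ therefore implies

$$\operatorname{diag}\mathbf v_j(\mathbf r^\delta)\preceq\mathbf L+\delta\mathbf I .$$

Stationarity under rescaling of $\mathbf u_j$ gives $\mathbf u_j^\top(\mathbf L-\operatorname{diag}\mathbf v_j(\mathbf r^\delta))\mathbf u_j=-\delta\|\mathbf u_j\|_2^2$. By (7), $\Phi_I\le\Phi(u^\delta)\le D(\mathbf r^\delta)$.

The vectors $\mathbf r^\delta$ are bounded because $\Phi(u^\delta)\le\Phi(0)$. Any limit point as $\delta\to0$ is feasible in (3). Upper semicontinuity of $D$ now gives $\Phi_I\le D(\mathbf r^I)$. □

**Lemma A.3 (Entropy inequality).** *For $\mathbf u>0$ and any $\boldsymbol\phi\in\mathbb R^K$,*

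$$\sum_k\phi_k^2\frac{(\mathbf{Lu})_k}{u_k}\le\boldsymbol\phi^\top\mathbf L\boldsymbol\phi. \tag{8}$$

*For any fixed array $\phi\ge0$, the function $V=\frac14\sum_{j,k}(u_{jk}^2-2\phi_{jk}^2\log u_{jk})$ is bounded below, and along the flow $\dot V\le\Phi(\phi)-\Phi(u)$.*

*Proof.* An edge $\{k,l\}$ contributes to the left side of (8) its weight times

$$\phi_k^2+\phi_l^2-\phi_k^2u_l/u_k-\phi_l^2u_k/u_l\le(\phi_k-\phi_l)^2.$$

This proves (8). Each summand of $V$ is bounded below on $(0,\infty)$. By (1) and (8),

$$\dot V\le\frac1{\bar n}\sum_ir_i\big(z_i(u)-z_i(\phi)\big)-\frac12\sum_j\mathbf u_j^\top\mathbf L\mathbf u_j+\frac12\sum_j\boldsymbol\phi_j^\top\mathbf L\boldsymbol\phi_j .$$

Convexity gives $r_i(z_i(u)-z_i(\phi))\le\ell_i(z_i(\phi))-\ell_i(z_i(u))$, which completes the proof. □

### A.2 Proof of Theorem 4.2

**Step 1: the process terminates.** Active features have nonpositive rates, so each stage has positive length. Let $I_p^0\subseteq I_p$ consist of the active features with rate zero. Removing slack constraints from a convex program does not change its optimizer, so $\mathbf r^{I_p}=\mathbf r^{I_p^0}$.

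The next active set contains $I_p^0$, together with a feature whose constraint $\mathbf r^{I_p}$ violates. Uniqueness in (3) gives $D(\mathbf r^{I_{p+1}})<D(\mathbf r^{I_p})$. Hence no active set occurs twice.

We now prove by induction on $p$ that

$$s^\epsilon_{jk}(\tau_pN)\to s_j(\tau_p)\ \text{ for all }j,k,\qquad\|u(\tau_pN)\|_2^2=o(N). \tag{9}$$

This holds for $p=0$. Assume it for $p$, and write $I=I_p$.

**Step 2: the energy falls to $\Phi_I$.** Fix $\phi\ge0$ supported on $I$. By (9), $\log u_{jk}(\tau_pN)=o(N)$ for $j\in I$, and therefore $V(\tau_pN)=o(N)$. Integrating Lemma A.3 and using monotonicity of $\Phi$, we obtain for every $\tau>\tau_p$

$$(\tau-\tau_p)N\big[\Phi(u(\tau N))-\Phi(\phi)\big]\le o(N).$$

Since $\phi$ is arbitrary,

$$\limsup_{\epsilon\to0}\Phi(u(\tau N))\le\Phi_I. \tag{10}$$

**Step 3: the residual and the exponents.** Fix $\tau'\in(\tau_p,\tau_{p+1})$. Choose $c>0$ such that $s_j\le1-2c$ on $[\tau_p,\tau']$ for all $j\notin I$. Let $\hat\tau$ be the first $\tau$ in this interval at which $u_{jk}(\tau N)=\epsilon^c$ for some $j\notin I$ and some $k$. Set $\hat\tau=\tau'$ if there is none.

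For each $\delta>0$, inequalities (6) and (10) and monotonicity show that $\mathbf r(\tau N)\to\mathbf r^I$ uniformly on $[\tau_p+\delta,\hat\tau]$. The residuals are bounded and $\delta$ is arbitrary, so

$$\int_{\tau_pN}^{\hat\tau N}\|\mathbf r-\mathbf r^I\|_2\,dt=o(N).$$

Apply Lemma A.1 to each feature, with $\mathbf v^0=\mathbf v_j(\mathbf r^I)$. It gives $s^\epsilon_{jk}(\tau N)=s_j(\tau)+o(1)$ uniformly on $[\tau_p,\hat\tau]$. Inactive exponents thus stay strictly below $1-c$, so $\hat\tau=\tau'$ for small $\epsilon$. Inequalities (6) and (10) now prove part 2 for this stage.

**Step 4: closing the induction.** Suppose that $\tau_{p+1}<\infty$. The potentials are bounded, so Lemma A.1 with $\mathbf v^0=\mathbf 0$ changes the bounds on the exponents by at most $C(\tau_{p+1}-\tau')$ over the rest of the stage. Letting $\tau'\uparrow\tau_{p+1}$ gives uniform convergence on the closed stage.

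Split the stage into two end intervals of rescaled length $\delta$ and a middle interval. By part 2, the energy falls by $o(1)$ on the middle interval. Then (5) gives

$$\|u(\tau_{p+1}N)-u(\tau_pN)\|_2\le C\sqrt{\delta N}+o(\sqrt N).$$

Since $\delta$ is arbitrary, (9) holds for $p+1$. This proves parts 1 and 2.

**Step 5: fitting.** All final rates are nonpositive, so $\mathbf r^{I_*}$ satisfies every constraint and equals $\mathbf r^{[J]}$. If the pooled data can be fitted, then $\Phi_{[J]}=0=D(\mathbf 0)$. Uniqueness gives $\mathbf r^{I_*}=\mathbf 0$. By part 2 and monotonicity, $\Phi\to0$ uniformly over $t\ge\tau N$. Since the graph is connected, $\Phi$ controls both the losses and the disagreement. □

### A.3 Proof of Corollary 4.3

Let $\mathbf p=\int_0^{\tau_*}\mathbf r\,d\tau$ along the selection process. Since $\bar v_j=(\mathbf A^\top\mathbf r)_j/n$, we have $\omega_j=(\mathbf A^\top\mathbf p)_j/n+1-s_j^*$. Consequently,

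$$\sum_j\omega_jb_j'=\frac1n\langle\mathbf p,\mathbf{Ab}'\rangle+\sum_j(1-s_j^*)b'_j .$$

The first term is constant on the feasible set. The second is nonnegative and vanishes at $\mathbf b$. The last assertion follows from (2). □

### A.4 Proof of Theorem 4.4

The following estimate will also be used with vectors $\mathbf b$ that are not supported on $I_*$.

**Lemma A.4.** *Let $\ell$ be a classification loss, and let $\mathbf b\ge0$ satisfy $\mathbf{Ab}\ge\mathbf 1$. Fix $\tau>\tau_*$ and $t_0=\tau N$. For arbitrary Laplacians after $t_0$ and all $T\ge t_0$,*

$$\int_{t_0}^T\bar r\,dt\le N\sum_jb_j(1-s_j^*)+o(N)+C\log\log T.$$

*The last term can be omitted if $\ell$ vanishes on a half-line.*

*Proof.* The data can be fitted, so $\mathbf s(\tau)=\mathbf s^*$. Let $X$ be the integral, and put

$$\Delta=\sum_jb_j(1-s_j^*),\qquad Z=\frac1K\sum_{j,k}b_j\log u_{jk}.$$

Use (8) with $\boldsymbol\phi=\mathbf 1$. Since $\mathbf r\ge0$, it gives $\dot Z\ge\langle\mathbf r,\mathbf{Ab}\rangle/n\ge\bar r$. By Theorem 4.2, $Z(t_0)=-N\Delta+o(N)$.

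Let $R=2\log T$. For $z\ge R$ we have $z|\ell'(z)|\le e^{-z/2}\le1/T$. Therefore

$$\frac d{dt}\|u\|_2^2\le\frac4{\bar n}\sum_ir_iz_i\le4K(R\bar r+1/T).$$

Together with (5), this yields $\|u(T)\|_2^2\le C(N+RX)$. Since $X\le Z(T)-Z(t_0)$,

$$X\le N\Delta+o(N)+C\log R+C\log(N+X).$$

If $X\le N^2$, the last term is $o(N)$. If $X>N^2$, the terms other than $C\log R$ sum to at most $X/2$ for small $\epsilon$, so $X\le2C\log R$. Both cases give the claim. If $\ell$ vanishes on $[R,\infty)$ for a fixed $R\ge1$, use that $R$ instead. □

Under the hypothesis of Theorem 4.4, $\Delta=0$. Since $\|\mathbf v_j\|_\infty\le C\bar r$, Lemma A.1 with $\mathbf v^0=\mathbf 0$ proves the theorem. □

## B Proof of the Placement Gap

**Lemma B.1 (One site on a ring).** *On a ring with edge weight $\gamma$ and nodes $0,\dots,K-1$, let $x>0$. Choose $\alpha\in(0,1)$ with*

$$x=\gamma(\alpha^{-1}-\alpha)\frac{1-\alpha^K}{1+\alpha^K}.$$

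*The top eigenvector for the potential $x\mathbf e_0$ is $\psi_l=\alpha^l+\alpha^{K-l}$, and*

$$\Lambda(x\mathbf e_0)\ge\sqrt{4\gamma^2+x^2}-2\gamma\ge\tfrac15\min\{x,x^2/\gamma\}.$$

*Proof.* Substitution shows that $\boldsymbol\psi$ is an eigenvector with eigenvalue $\gamma(\alpha+\alpha^{-1}-2)$. It is the top one because it is positive. The first inequality follows from $\gamma(\alpha^{-1}-\alpha)\ge x$. For the second, write the middle expression as $x^2/(\sqrt{4\gamma^2+x^2}+2\gamma)$, whose denominator is at most $5\max\{x,\gamma\}$. □

*Proof of Theorem 4.5.* Let $S_c$ be the clients of type $c$. The signal columns of $\mathbf A$ are $\pm\theta\mathbf 1_{S_c}$. The noise columns are $\pm\boldsymbol\zeta_j$, where the vectors $\boldsymbol\zeta_j=(y_k\xi_{kj})_k$ are independent and uniform on $\{\pm1\}^K$.

The signals separate the data, so Theorem 4.2 gives vanishing loss and disagreement in every run. In particular, all training margins are at least some $c_0>0$ for $t\ge N^2$. Residuals are nonnegative, so features with column $-\theta\mathbf 1_{S_c}$ remain $O(\epsilon)$.

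**Step 1: three events.** Let $w=\lceil128\theta^{-2}\log d\rceil$ and $\delta=\sqrt{8\log d/d}$. Partition the clustered ring into arcs with lengths in $[w,2w]$. With probability at least $1-1/d$, the following hold.

* (E1) Every $\boldsymbol\zeta_j$ has mean at most $\theta/4$ in absolute value on every arc.
* (E2) For all $k\ne l$, $|\frac1d\sum_j\zeta_{jk}\zeta_{jl}|\le\delta$.
* (E3) Some $\mathbf b\ge0$ satisfies $\mathbf{Ab}\ge\mathbf 1$ and $\|\mathbf b\|_1\le3\sqrt K$.

By Hoeffding's inequality, each individual bound in (E1) and (E2) fails with probability at most $2d^{-4}$.

For (E3), consider $\frac1d\sum_j\operatorname{sgn}(\bar\zeta_j)\boldsymbol\zeta_j$. By exchangeability, each coordinate has mean $\mathbb E|\bar\zeta_1|$. Hölder's inequality bounds this below by $(\mathbb E\bar\zeta_1^2)^{3/2}/(\mathbb E\bar\zeta_1^4)^{1/2}\ge1/\sqrt{3K}$. Each coordinate is therefore at least $1/(3\sqrt K)$, except with probability $e^{-d/(40K)}$. Rescaling this combination gives $\mathbf b$. A union bound completes the step.

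**Step 2: the clustered ring.** Take $\gamma=8w^2/\theta$, and take $C_0$ large enough that $\chi\ge18w/\theta$. The first-stage residual is $\mathbf 1/2$.

Deleting the edges between arcs can only increase $\Lambda$. The path Laplacian on an arc has spectral gap at least $4\gamma/(2w)^2=8/\theta$. For a unit vector on the arc, let $x\le1$ be the norm of its mean-zero part. By (E1), its Rayleigh quotient for the potential $\pm\boldsymbol\zeta_j/2$ is at most

$$\frac\theta8+\frac32x-\frac8\theta x^2\le\frac\theta4 .$$

So every noise rate is at most $\theta/4$.

For a signal, test with $\sin(\pi l/(\chi+1))$, $l=1,\dots,\chi$, on its block and zero elsewhere. This gives

$$\Lambda(\theta\mathbf 1_{S_c}/2)\ge\frac\theta2-\frac{\gamma\pi^2}{\chi^2}>\frac\theta4 .$$

The signal rates are equal by rotation. All positive signal features therefore activate together, strictly before any noise feature. They separate the data, so the next residual is zero and the process ends.

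By Theorem 4.4, all noise weights are persistently $o(1)$. Each client's own-type test margins are then at least $c_0-o(1)$. This proves part 1.

**Step 3: the interleaved ring until fitting.** In this step, residuals are those of the selection process. By (2) and (E3), $\sum_jb_j\dot s_j\ge\bar r$. Hence

$$0\le\int_0^{\tau_*}\bar r\,d\tau\le\sum_jb_js_j^*\le3\sqrt K. \tag{11}$$

Let $s_c$ be the exponent of the positive signal feature of type $c$, and let $\varrho_c=\max_{k\in S_c}r_k$. Cut the ring into arcs of length $P$, each containing one client $k$ of type $c$. For a vector $\boldsymbol\phi$ on such an arc, with successive differences $\nabla\boldsymbol\phi$,

$$\phi_k^2\le\frac{\|\boldsymbol\phi\|_2^2}P+\sum_l|\phi_{l+1}^2-\phi_l^2|\le\frac{\|\boldsymbol\phi\|_2^2}P+2\|\boldsymbol\phi\|_2\|\nabla\boldsymbol\phi\|_2 .$$

Thus $x\phi_k^2-\gamma\|\nabla\boldsymbol\phi\|_2^2\le(x/P+x^2/\gamma)\|\boldsymbol\phi\|_2^2$ for $x\ge0$. Taking $x=\theta r_k$ and combining with the upper bound in (2), we get

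$$\dot s_c\le\theta\varrho_c/P+\theta\min\{\varrho_c,\varrho_c^2/\gamma\}. \tag{12}$$

We bound the last term by the growth of the noise features. Put

$$\Psi=\frac1d\sum_j\big[\Lambda(\boldsymbol\zeta_j\odot\mathbf r)+\Lambda(-\boldsymbol\zeta_j\odot\mathbf r)\big].$$

No exponent exceeds 1, so $\int_0^{\tau_*}\Psi\,d\tau\le2$.

Choose $k\in S_c$ with $r_k=\varrho_c$. Replacing each $\boldsymbol\zeta_j$ by $\zeta_{jk}\boldsymbol\zeta_j$ leaves $\Psi$ unchanged. By (E2), the average of $\zeta_{jk}\boldsymbol\zeta_j\odot\mathbf r$ over $j$ is within $\delta\|\mathbf r\|_\infty\le\delta K\bar r$ of $\varrho_c\mathbf e_k$ in sup norm. Convexity and Lipschitz continuity of $\Lambda$, Lemma B.1 and (2) give

$$\Psi\ge\Lambda(\varrho_c\mathbf e_k)+\Lambda(-\varrho_c\mathbf e_k)-2\delta K\bar r\ge\tfrac15\min\{\varrho_c,\varrho_c^2/\gamma\}-\varrho_c/K-2\delta K\bar r .$$

Substitute this into (12), with $\theta=1/16$ and $P\le K$. The result is $\dot s_c\le\frac5{16}\Psi+\varrho_c/P+\delta K\bar r$. Integrating and using (11),

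$$s_c^*\le\frac58+3\delta K^{3/2}+X_c,\qquad X_c=\frac1P\int_0^{\tau_*}\varrho_c\,d\tau. \tag{13}$$

Since $\sum_c\varrho_c\le K\bar r$, the mean of $X_c$ over types is at most $3K^{3/2}/P^2=3\chi^2/\sqrt K$. None of these bounds depends on $\gamma$.

In centralized training, (11) still holds and $\dot s_c=\frac\theta K\sum_{k\in S_c}r_k\le\varrho_c/P$. So (13) holds there too.

**Step 4: after fitting.** Fix $\tau>\tau'>\tau_*$. The actual residuals are uniformly $o(1)$ for $t\ge\tau'N$. Choose a fixed $t_1$ such that the entries of $e^{-t_1\mathbf L}$ are within a factor $3/2$ of each other. The first claim of Lemma A.1, applied on $[t-t_1,t]$, gives $\max_ku_{ck}\le2\min_ku_{ck}$ for all $t\ge\tau N$. Consequently,

$$\frac d{dt}\log(\mathbf 1^\top\mathbf u_c)\le\frac{2\theta}K\sum_{k\in S_c}r_k .$$

This inequality is immediate in centralized training.

Let $NY_c$ be the integral of the right side over $[\tau N,\exp(\epsilon^{-\kappa})]$. By (11), $\sum_jb_j(1-s_j^*)\le3\sqrt K$. For small $\kappa$ and $\epsilon$, Lemma A.4 then gives $\sum_cY_c\le4\sqrt K$. For the smoothed hinge, the integral may run to infinity.

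Throughout this interval, the exponent of signal $c$ is at most

$$\tfrac58+3\delta K^{3/2}+X_c+Y_c+o(1).$$

The mean of $X_c+Y_c$ over types is at most $7\chi^2/\sqrt K\le7/\sqrt\chi$. Also $\delta K^{3/2}\le\sqrt{8\log d}\,d^{-1/8}$. For large $C_0$, Markov's inequality shows that at least $4/5$ of the types keep their exponent below $7/8$. Their signal weights are $o(1)$.

**Step 5: test error.** Consider a client of such a type. Its training margin is at least $c_0$, so some noise coordinate has a linear coefficient $\beta_j$ with $|\beta_j|\ge c_0/(2d)$. Its test margin is $o(1)+\sum_l\beta_l\zeta_l'$, where the $\zeta_l'$ are fresh uniform signs.

Conditionally on the other signs, at least one value of $\zeta_j'$ makes the sum at least $|\beta_j|$ in absolute value. The sum is symmetric, so $\mathcal R_k\ge1/4$. Averaging over clients proves part 2 and the centralized claim.

In local training, the noise features with entry $+1$ have rate $1/2$, and the signal has rate $\theta/2$. Those noise features activate first and separate the single sample. Theorem 4.4 and the preceding argument give $\mathcal R_k\ge1/4$. □

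## C Proofs for Constant Step Sizes

### C.1 Proof of Theorem 4.6

Let $\mathbf M_t$ be the mixing matrix at iteration $t$. The recursion is

$$\mathbf u_j^{(t+1)}=\big(\mathbf M_t+\eta\operatorname{diag}\mathbf v_j(\mathbf r^{(t)})\big)\mathbf u_j^{(t)} .$$

Since $0<r_i<1$, condition (4) makes these matrices nonnegative with diagonal at least $1/4$. Call a feature *positive* if its column is nonnegative and nonzero. For a positive feature, $\min_ku_{jk}$ is nondecreasing. For any other feature, $\max_ku_{jk}$ is nonincreasing and hence $O(\epsilon)$.

Steps 1 and 2 use only that each $\mathbf M_t$ is doubly stochastic with diagonal at least $1/2$.

**Step 1: the weights grow slowly.** Let $\alpha_j$ be the smallest positive entry in the column of a positive feature $j$. Fix $T\ge N$ and put $R=2\sqrt{\log T/\alpha_j}$.

If $u_{jk}\le R$, then $\eta v_{jk}\le(\mathbf M_t)_{kk}$ shows that its next value is at most $\max\{2R,\max_lu_{jl}\}$. If $u_{jk}>R$, each sample at client $k$ with $A_{ij}>0$ has $z_i\ge\alpha_ju_{jk}^2/2-1$. For small $\epsilon$, the gradient increment then satisfies

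$$\eta v_{jk}u_{jk}\le u_{jk}e^{1-\alpha_ju_{jk}^2/2}\le1/T .$$

It follows that

$$\big(u_{jk}^{(t)}\big)^2\le(2R+1)^2\le25\log T/\alpha_j,\qquad t\le T. \tag{14}$$

**Step 2: covered samples have small total residual.** The matrix $\mathbf Q=2\mathbf M_t-\mathbf I$ is doubly stochastic, and

$$u_{jk}^{(t+1)}=\tfrac12(\mathbf{Qu}_j^{(t)})_k+\tfrac12(1+2\eta v_{jk})u_{jk}^{(t)} .$$

For a positive feature, concavity of the logarithm and the bound $\log(1+x)\ge x/2$ on $[0,1]$ give

$$\sum_k\log u_{jk}^{(t+1)}\ge\sum_k\log u_{jk}^{(t)}+\frac\eta2\sum_kv_{jk}.$$

Suppose that $s^\epsilon_{jk}(t_0)\to1$ for all $k$. Summing over time and using (14), we find for every $i$ with $A_{ij}>0$ and every $T\ge\max\{t_0,N\}$ that

$$\sum_{t_0\le t<T}r_i^{(t)}\le o(N)+C\log\log T. \tag{15}$$

**Step 3: the trajectory.** In the discrete process, only positive features can have positive rates. Active features have rate zero, so the active sets increase. Any uncovered sample gives some inactive feature a nonzero nonnegative potential, and hence a positive rate by Perron–Frobenius. The process therefore ends after finitely many stages, with every sample covered.

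Replacing a potential $\mathbf v$ by $\mathbf v^0=\mathbf v_j(\mathbf r^I)$ changes each entry of the update matrix by a factor of at most $1+4\eta\|\mathbf v-\mathbf v^0\|_\infty$. The product over one period for $\mathbf v^0$ has a positive Perron vector. So the comparison of Lemma A.1 holds with growth $\eta\Lambda_{\eta,h}(\mathbf v^0)$ per iteration and $E=4\eta\sum_t\|\mathbf v-\mathbf v^0\|_\infty$. Incomplete periods contribute a constant factor. For $\mathbf v^0=\mathbf 0$, the comparison holds for every schedule allowed in part 2.

Suppose that the exponents converge at $\tau_p$. Define $\tau'$ and $c$ as in Step 3 of Appendix A.2, and stop when an inactive weight first reaches $\epsilon^c$. Until then, uncovered samples have $z_i=o(1)$ and $r_i=1/2+o(1)$. Covered samples satisfy (15). Thus $\sum_t\|\mathbf r^{(t)}-\mathbf r^{I_p}\|_2=o(N)$ up to the stopping time.

The comparison gives the stated exponents up to that time and rules out stopping before $\tau'$. Boundedness of the potentials extends the convergence to $\tau_{p+1}$. This proves part 1.

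The final active set covers every sample. Inequality (15) and comparison with $\mathbf v^0=\mathbf 0$ prove part 2.

**Step 4: margins and consensus.** If $A_{ij}>0$, then $u_{j,k(i)}\le C\sqrt{1+(z_i)_+}$ and $r_i\le\min\{1,e^{-z_i}\}$. The gradient increments are therefore bounded, and they tend to zero when all margins diverge. Mixing contracts disagreement by a fixed factor in each period, so $\max_ku_{jk}-\min_ku_{jk}\le C$ at all times.

Let $T\ge N^2/2$. By (15), some iteration before $T$ has all residuals at most $T^{-1/3}$, and hence all $z_i\ge\frac13\log T-1$. At that iteration, $(\min_ku_{jk})^2\ge\frac12u_{j,k(i)}^2-C$ gives, for every sample $i$,

$$\frac12\sum_{j\text{ positive}}A_{ij}\big(\min_ku_{jk}\big)^2\ge\frac16\log T-C .$$

The left side is nondecreasing in time, and the other features contribute $O(\epsilon^2)$. This proves the margin bound at iteration $T$.

For $T\ge N^2$, the gradient increments are consequently $o(1)$ throughout $[T/2,T]$. Contraction then makes the disagreement $o(1)$. □

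### C.2 Proof of Theorem 4.7

The design is label-consistent. A positive signal feature has entry $\mu^2$ on the samples of one type and one label. A positive noise feature has entry $\nu^2$ on one sample. On the initialization event, all of these columns occur.

While a sample at client $k$ is uncovered, its positive noise features have potential $a_\xi\mathbf e_k$. They activate at time $\sigma_k$ unless the signal has activated earlier. Until it activates, the signal of either label therefore has potential $a_\mu\mathbf 1_{\{k\in S:\sigma_k>\tau\}}$. Its exponent is the corresponding partial integral in $\Gamma(S)$.

**The case $\Gamma(S)>1$.** The signals activate strictly before $\max_{k\in S}\sigma_k$. At a client attaining this maximum, the noise exponents stop below 1. By part 2 of Theorem 4.6, every model's response to that client's noise patches is persistently $o(1)$. That client has both labels. By part 3, every model's signed response to either signal patch at iteration $T$ is therefore at least $\frac19\log T$.

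By (14), every filter satisfies $\|\boldsymbol\Pi\mathbf w\|_2^2\le26n\log T/\nu^2$. Its inner product with fresh noise is a centered Gaussian with variance at most $26n\log T/d$. An error requires some filter in the opposite branch to have inner product at least $\sqrt{2\log T/(9m)}$. A Gaussian tail bound and a union bound give $m\exp(-d/(234mn))$.

**The case $\Gamma(S)<1$.** The signal exponents stop at $\Gamma(S)$, so the signal responses are persistently $o(1)$. We may assume $\kappa<1$.

Let $\mathcal V_\pm$ be the span of the training noise with label $\pm1$. Within the noise subspace, the filters of branch $\pm1$ have components $O(\epsilon)$ outside $\mathcal V_\pm$. By (14) and $\epsilon\sqrt{\log T}\to0$, the test margin equals

$$y(G_+-G_-)+o_{\mathbb P}(1),$$

where $G_\pm$ is the noise response of branch $\pm1$ after projecting its filters onto $\mathcal V_\pm$. The two spans are orthogonal, so $G_+$, $G_-$ and $y$ are independent.

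The positive-label samples of this type have diverging margins, which must come from their noise patches. Hence some positive-branch filter has a $\mathcal V_+$ component of diverging norm. Write the projection of the test noise onto $\mathcal V_+$ as a radius $R$ times an independent uniform direction. Then $G_+=gR^2$, where $g$ depends only on the direction. For every fixed $g_0$, we have $\mathbb P\{g\ge g_0\}\ge1/2-o(1)$.

Condition on $G_-$ and on a direction with $g\ge g_0$. The event $|G_+-G_-|\le1$ confines $R^2$ to an interval of length at most $2/g_0$. The law of $R^2$ is fixed and has no atoms, so the probability of this event is uniformly small for large $g_0$. Thus $\mathbb P\{|G_+-G_-|>1\}\ge1/2-o(1)$. Since $y$ is an independent uniform sign, the error is at least $1/4-o(1)$. □

### C.3 Proof of Corollary 4.8

By transitivity, all $\sigma_k$ are equal. Therefore $\Gamma(S)-1$ has the sign of $\lambda_{\max}(\mathbf M+\eta a_\mu\operatorname{diag}\mathbf 1_S)-\rho$.

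Since $\rho>1$, the matrix $\mathbf G$ is positive definite. Congruence by $\mathbf G^{1/2}$ shows that the sign above is that of $\eta a_\mu\lambda_{\max}(\mathbf G_{SS})-1$. The same argument applied to the potential $a_\xi\mathbf e_1$ gives $\eta a_\xi G_{11}=1$. The sign is thus that of $a_\mu\chi_{\rm eff}-a_\xi$, as claimed. The bounds $1\le\chi_{\rm eff}\le|S|$ follow from a diagonal entry and the trace.

**The ring.** Here $\gamma=1/(4\eta)$. Each column of $\mathbf G$ is a top eigenvector for the corresponding one-site potential. By Lemma B.1, nodes $k,k'$ at distance $l$ satisfy

$$\frac{G_{kk'}}{G_{11}}=\frac{\alpha^l+\alpha^{K-l}}{1+\alpha^K}.$$

The equation for $\alpha$ gives $\alpha\le\alpha_\infty:=\sqrt{1+4\eta^2a_\xi^2}-2\eta a_\xi<1$. Hence $\alpha^K\to0$ and $\alpha\to\alpha_\infty\ge1-2\eta a_\xi$.

For equally spaced clients, the off-diagonal entries of $\mathbf G_{SS}/G_{11}$ tend to zero. For consecutive clients, all entries have limit at least $\alpha_\infty^\chi\ge1-2\eta a_\xi\chi$. Testing with the constant vector proves part 1.

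**The torus.** For $S=[K]$, we have $\chi_{\rm eff}=\eta a_\xi/(\rho-1)$. Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K$ be the eigenvalues of $\mathbf M$. From $\eta a_\xi G_{11}=1$ and $G_{11}=\operatorname{tr}\mathbf G/K$,

$$\frac{\chi_{\rm eff}}K=1-\frac{\eta a_\xi}K\sum_{l\ge2}\frac1{\rho-\lambda_l}\ge1-\frac{\eta a_\xi}K\sum_{l\ge2}\frac1{1-\lambda_l}.$$

The eigenvalue at a Fourier frequency $\boldsymbol\vartheta$, with coordinates in $[-\pi,\pi]$, satisfies $1-\lambda\ge c\|\boldsymbol\vartheta\|_2^2$. In dimensions three and higher, the average of $\|\boldsymbol\vartheta\|_2^{-2}$ over nonzero frequencies is bounded uniformly in $K$. This proves the linear bound.

In dimensions one and two, let $p_t$ be the return probability of the lazy walk on the infinite lattice. Then

$$\frac1{\eta a_\xi}=G_{11}\ge\sum_{t\ge0}\rho^{-t-1}p_t .$$

By recurrence, the right side diverges as $\rho\downarrow1$. So $\rho-1$ is bounded below independently of $K$, and $\chi_{\rm eff}$ is bounded. □
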